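# OptSAM Revisited: A Hysteresis Loop as Wide as the Spectral Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

On the way to SAMPa, Xie, Pethick and Cevher discard a cheaper method, OptSAM, because it does not converge at a fixed perturbation radius $\rho$. We determine what it does instead. With a vanishing random jitter of the query point, which cannot be omitted in general, OptSAM settles into a hysteresis loop governed by the two largest Hessian eigenvalues $h_1\ge h_2$. On every convex quadratic, for any fixed $\rho$ and polynomially decaying step sizes, $\limsup_t\|\nabla f(x_t)\|=\rho(h_1-h_2)$ almost surely. The method therefore converges to a minimizer exactly when the top eigenvalue is repeated, as it is in the example that was used to reject it. Near a manifold of minimizers of a nonconvex loss, we show that the loop moves the iterates along the sharpness-reduction flow of SAM. It does so with one gradient per step, at $\delta/\operatorname{artanh}\delta$ times the speed of SAM, where $\delta=1-h_2/h_1$.

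## 1 Introduction

Sharpness-aware minimization (SAM) [Foret et al., 2021] spends two gradients on each step. The first selects a perturbation of length $\rho$, and the second, taken at the perturbed point, moves the weights. With full gradients the benefit is well understood: SAM slides along the set of minimizers so as to lower the largest Hessian eigenvalue [Bartlett et al., 2023; Wen et al., 2023].

Xie et al. [2024] hide the cost of the first gradient on a second device. Their method, SAMPa, comes from a design rule that they treat as a hard requirement: a variant of SAM should converge on smooth convex problems without shrinking $\rho$. Before arriving at SAMPa they try a shortcut, OptSAM, which perturbs along the gradient already computed in the previous step. It needs one gradient and one device. It fails the requirement on $f(x)=\|x\|^2$ and is dropped.

This test does not tell us how large the failure is, what causes it, or whether it affects the purpose of SAM. We therefore ask

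> *What does OptSAM do instead of converging, and how much sharpness-awareness does it lose?*

Both parts have exact answers once the query points carry a vanishing amount of noise. Our contributions are as follows.

- **The mechanism.** The perturbation follows a *local* maximizer of the inner problem of SAM, and keeps following it after it has ceased to be the global one. We prove that this produces a hysteresis loop, and we compute its shape and period (Lemma 4.4).
- **The exact error.** On convex quadratics, the peak gradient norm tends to $\rho$ times the spectral gap, from every initialization (Theorem 4.5). We also find the limit of the averaged squared gradient norm, the quantity that the guarantee for SAMPa drives to zero.
- **The exact loss of speed.** For general losses, OptSAM follows the subgradient flow of $h_1$, slowed by the factor $\delta/\operatorname{artanh}\delta$ (Theorem 4.6). The lost fraction of speed equals the normalized training loss. The theorem needs no eigengap and no assumption on initial alignment, both of which appear in the tracking theorems of Arora et al. [2022] and Wen et al. [2023].

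## 2 Background and Challenge of OptSAM

### 2.1 SAM and its limiting flow

SAM is motivated by the problem $\min_x\max_{\|u\|\le1}f(x+\rho u)$. It approximates the inner maximizer by the normalized gradient:
$$\widetilde x_t=x_t+\rho\frac{\nabla f(x_t)}{\|\nabla f(x_t)\|},\qquad x_{t+1}=x_t-\eta\nabla f(\widetilde x_t).\tag{SAM}$$
Suppose that the minimizers form a manifold, and let $P_x$ be the projector onto its tangent space at $x$. For small $\eta$ and $\rho$, under an eigengap and a nondegeneracy condition, Wen et al. [2023] show that SAM tracks
$$\dot X=-\tfrac12P_X\nabla h_1(X)\tag{1}$$
in the time $s=\eta\rho^2t$. We use this result only for comparison.

### 2.2 The discarded attempt

OptSAM replaces $\nabla f(x_t)$ in the perturbation by $\nabla f(\widetilde x_{t-1})$. The analysis of SAM does not carry over. It rests on an oscillation of period two and amplitude $O(\eta\rho)$, whereas OptSAM will turn out to have period of order $1/\eta$ and amplitude of order $\rho$.

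**Toy example.** Let $f(x)=\|x\|^2$, $\eta_t<\frac12$ and $\sum_t\eta_t=\infty$, and take the first perturbation along $u_0=x_0/\|x_0\|$. By induction the direction never changes and $\widetilde x_{t+1}=(1-2\eta_t)\widetilde x_t$. Hence $x_t\to-\rho u_0$. In the limit the perturbation points at the minimizer, which is the worst possible answer to the inner maximization. It stays there because the whole run lies on a line.

## 3 OptSAM as a Hysteresis Loop

To rule out such exact symmetries we add a small jitter. Let $u_0$ be any unit vector, let the $\zeta_t$ be independent and uniform in the unit ball, and let $\sigma_t\in(0,1]$. From now on, OptSAM means
$$\boxed{\ \widetilde x_t=x_t+\rho(u_t+\sigma_t\zeta_t),\quad g_t=\nabla f(\widetilde x_t),\quad x_{t+1}=x_t-\eta_tg_t,\quad u_{t+1}=\frac{g_t}{\|g_t\|}\ }\tag{OptSAM}$$
with $u_{t+1}=u_t$ if $g_t=0$. The update of Xie et al. is the case $\sigma_t=0$. Our results allow, for example, $\sigma_t=\eta_t^{100}$ for small step sizes.

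We first describe the dynamics informally. Take $f(x)=\frac12x^\top Hx$, write $x=\rho\xi$, and let $e_1$ be the top eigenvector. The direction $u$ is a fast variable that iterates $u\mapsto H(\xi+u)/\|H(\xi+u)\|$. The position is a slow variable with $\dot\xi=-H(\xi+u)$.

When $\xi=\xi_1e_1$ with $\xi_1>-1$, the direction $u=e_1$ is a fixed point of the fast map, with largest multiplier $h_2/(h_1(1+\xi_1))$. It is stable as long as $\xi_1>-\delta$. So it keeps pushing $\xi_1$ down, past the minimizer, until $\xi_1=-\delta$. There $u$ jumps to $-e_1$ and pushes $\xi_1$ up to $\delta$, and the cycle repeats. The next section proves that this is the only long-run behavior.

## 4 Analysis

All proofs are in Appendix A.

**Assumption 4.1.** The function $f:\mathbb R^d\to\mathbb R$ is $C^4$ and $d\ge2$. The set $\Gamma$ is an embedded $C^3$ submanifold without boundary, of codimension $m\ge1$ and possibly a single point. On $\Gamma$ we have $f=0$ and $\nabla f=0$, and $H(x)=\nabla^2f(x)$ is positive semidefinite of rank $m$.

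For $x\in\Gamma$, the kernel of $H(x)$ is the tangent space and its range is the normal space. Let $h_1\ge\dots\ge h_d$ be its eigenvalues, and define
$$\delta=1-\frac{h_2}{h_1},\qquad c=\frac{\delta}{\operatorname{artanh}\delta},$$
with $c=1$ at $\delta=0$ and $c=0$ at $\delta=1$. These are continuous functions on $\Gamma$.

Let $\pi$ be the nearest-point projection onto $\Gamma$, which is $C^2$ near $\Gamma$. We use the coordinates
$$X_t=\pi(x_t),\quad H_t=H(X_t),\quad \xi_t=\frac{x_t-X_t}{\rho},\quad z_t=\xi_t+u_t,\quad \mu_t=\frac{\|g_t\|}{\rho}.$$
Fix a compact set $\mathcal K\subset\Gamma$ and $R\ge1$, and put $\underline h=\min_{\mathcal K}h_m$ and $\overline h=\max_{\mathcal K}h_1$. A step $t$ is *local* if $X_t\in\mathcal K$, $\|\xi_t\|\le R$ and $g_t\ne0$. We write $\epsilon$ for a sufficiently small upper bound on $\eta_t+\rho+\sigma_t$ over the steps under consideration. Constants in $C$ and $O(\cdot)$ depend only on $f$, $\mathcal K$ and $R$.

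The training loss oscillates, so it cannot serve as a potential function. We use the perturbed loss
$$\mathcal E_t:=f(\widetilde x_t)/\rho^2,$$
which *increases* whenever the perturbation moves appreciably.

**Lemma 4.2 (Ascent).** *If steps $t-1$ and $t$ are local, then*
$$\mathcal E_{t+1}\ge\mathcal E_t+\tfrac12\underline h\,\|u_{t+1}-u_t\|^2-C\epsilon.$$

Since $\mathcal E_t$ is bounded, $u_t$ is nearly stationary at most steps. A stationary direction satisfies $H(\xi+u)=\mu u$, the first-order condition of the inner problem on the sphere. The second-order condition is $\mu\ge\Lambda(H,u)$, where
$$\Lambda(H,u):=\max\{v^\top Hv:\ \|v\|=1,\ v\perp u\}\ge h_2.$$
The jitter prevents $u_t$ from resting where this condition fails.

**Lemma 4.3 (Escape).** *For every $\theta>0$ there are $r\in(0,\theta]$ and $\kappa,\epsilon_0>0$ with the following property. Let $B_t(\theta,N)$ be the event that steps $t,\dots,t+N$ are local, that $\mu_t\le\Lambda(H_t,u_t)-\theta$, and that $\|u_k-u_t\|\le r$ for $t\le k\le t+N$. If $N\ge1$ and $N\epsilon\le\epsilon_0$, then*
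$$\mathbb P\big(B_t(\theta,N)\big)\le C\sigma_t^{-1}(1+\kappa)^{-N}.$$

Call a step *$\theta$-bad* if $\|u_{t+1}-u_t\|>\theta$ or $\mu_t\le\Lambda(H_t,u_t)-\theta$. Consider a sequence of runs indexed by $n$, each with a marked step $t_n$, and put $\eta=\eta_{t_n}$. We call the sequence *regular* if, for all fixed $K,\theta>0$, the following hold on the window $|t-t_n|\le K/\eta$:

- all steps are local for large $n$, and $\epsilon\to0$;
- $\eta_t/\eta\to1$ uniformly;
- only $o(1/\eta)$ steps are $\theta$-bad.

Lemmas 4.2 and 4.3 will supply regularity, and the next lemma is deterministic. Write $\xi^n(\tau)=\xi_{t_n+\lfloor\tau/\eta\rfloor}$, and define $u^n$ and $z^n$ in the same way.

**Lemma 4.4 (The loop).** *Every regular sequence has a subsequence along which $X_{t_n}\to\bar X$ and $\xi^n\to\xi$ locally uniformly on $\mathbb R$, with the following description. The spectral quantities are those of $H(\bar X)$.*

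*(a) If $\delta=0$, then $\xi\equiv0$, and $u^n(\tau)$ approaches the top eigenspace for a.e. $\tau$.*

*(b) If $0<\delta<1$, then $\xi=\xi_1e_1$ and $u^n(\tau)\to\varsigma(\tau)e_1$ for a.e. $\tau$. The sign $\varsigma$ alternates on consecutive intervals of length $2\operatorname{artanh}(\delta)/h_1$. On each of them, $1+\varsigma\xi_1$ decays exponentially at rate $h_1$ from $1+\delta$ to $1-\delta$.*

*(c) If $\delta=1$, then $\xi=\xi_1e_1$ with $|\xi_1|\le1$, and $z^n\to z$ a.e., where $z$ is parallel to $e_1$ and $\int_{\mathbb R}\|z\|\,d\tau\le2/h_1$.*

Our first theorem measures how far OptSAM is from meeting the hard requirement. The radius is fixed and need not be small.

**Theorem 4.5.** *Let $f(x)=\frac12x^\top Hx$ on $\mathbb R^d$, with $d\ge2$ and $0\ne H\succeq0$. Let $\eta_t=\eta_0(t+1)^{-p}$ and $\sigma_t=\sigma_0(t+1)^{-q}$, where $0<p<1$, $q>0$, $0<\eta_0\le1/h_1$ and $0<\sigma_0\le1$. For every $\rho>0$ and every initialization, almost surely,*
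$$\limsup_{t\to\infty}\|\nabla f(x_t)\|=\rho(h_1-h_2),\qquad \lim_{T\to\infty}\frac{\sum_{t<T}\eta_t\|\nabla f(x_t)\|^2}{\sum_{t<T}\eta_t}=\rho^2h_1^2\Big(1-\frac{\delta}{\operatorname{artanh}\delta}\Big).$$

In particular, $x_t\to0$ on $f(x)=\|x\|^2$. The toy example shows that the theorem is false for $\sigma_0=0$.

For general losses, put $D_x[W]=P_x\nabla_x\operatorname{tr}(\nabla^2f(x)W)$ and
$$\partial h_1(x)=\{D_x[W]:\ W\succeq0,\ \operatorname{tr}W=1,\ \operatorname{tr}(H(x)W)=h_1(x)\}.$$
Where $h_1>h_2$, this set is $\{P_x\nabla h_1(x)\}$. We consider Lipschitz curves in $\Gamma$ that satisfy
$$\dot X\in-\tfrac12\,c(X)\,\partial h_1(X)\quad\text{for a.e. }s.\tag{2}$$
From each initial point there is a unique solution, which exists until it leaves every compact subset of $\Gamma$ (Appendix A.6).

**Theorem 4.6.** *Suppose Assumption 4.1 holds, gradient flow from $x_0$ converges to a point $X(0)\in\Gamma$, and the solution $X$ of (2) exists on $[0,S]$. Run OptSAM with constant parameters, and let $\eta,\rho,\sigma\to0$ so that*
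$$(\eta+\rho+\sigma)\log^2\frac1{\eta\rho\sigma}\to0.\tag{3}$$
*Fix $0<s_0<s_1\le S$ and let $I=\{t:\ s_0\le\eta\rho^2t\le s_1\}$. Then, in probability,*

*(i)* $\displaystyle\max_{t\in I}\|x_t-X(\eta\rho^2t)\|\to0$;

*(ii)* $\displaystyle\frac1\rho\max_{t\in I}\|\nabla f(x_t)\|\to\max_{s_0\le s\le s_1}(h_1-h_2)(X(s))$;

*(iii)* $\displaystyle\eta\sum_{t\in I}f(x_t)\to\frac12\int_{s_0}^{s_1}(1-c)\,h_1\,ds$ *and* $\displaystyle\eta\sum_{t\in I}f(\widetilde x_t)\to\frac12\int_{s_0}^{s_1}c\,h_1\,ds$, *with the integrands evaluated at $X(s)$.*

**Remark 4.7.** Condition (3) holds whenever $\rho$ and $\sigma$ are positive powers of $\eta$. Comparing (2) with (1) shows that the failure to converge changes the speed of sharpness reduction and leaves its path intact. Part (iii) accounts for the lost speed. On average, the training loss and the perturbed loss add up to $\rho^2h_1/2$, the leading term of the SAM objective on $\Gamma$. The fraction $1-c$ that appears as training loss is exactly the fraction of speed that is lost.

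## 5 Examples

**Size of the effect.** The speed factor stays close to one unless the Hessian is nearly of rank one.

| $h_2/h_1$ | 1 | 0.9 | 0.5 | 0.1 | 0.05 | 0 |
|---|---|---|---|---|---|---|
| Peak distance to $\Gamma$, in units of $\rho$ | 0 | 0.1 | 0.5 | 0.9 | 0.95 | 1 |
| Speed per step relative to (1) | 1 | 0.997 | 0.910 | 0.611 | 0.519 | 0 |

A step of OptSAM uses half as many gradients as a step of SAM. At equal $\eta$ and $\rho$, its limiting drift per gradient is therefore larger whenever $h_2\ge h_1/20$.

**Matrix factorization.** Since Theorem 4.6 permits eigenvalues to collide, it can follow a run toward a flattest minimum with no eigengap. Below, $\|\cdot\|$ is the spectral norm. The proof is in Appendix B.

**Corollary 5.1.** *Let $f(U,V)=\frac12\|UV-A\|_F^2$, where all matrices are $k\times k$ and $A$ is invertible, and let $\Gamma=\{UV=A\}$. If $k=1$, every solution of (2) is constant. If $k\ge2$, every solution exists for all time, and $h_1(X(s))\to2\|A\|=\min_\Gamma h_1$. If moreover $A=I$, then $(h_1-h_2)(X(s))\to0$.*

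Thus a scalar test problem would suggest that OptSAM has no sharpness bias, while for every larger size it approaches the globally flattest factorizations. For $A=I$, the drift also closes the hysteresis loop that produces it.

## 6 Related Works

**Dynamics of SAM.** Bartlett et al. [2023] identify the two-cycle of SAM on quadratics, and Wen et al. [2023] derive the flow (1). Si and Yun [2023] and Adly and Le [2026] study error floors of the two-gradient method. Arora et al. [2022] prove a tracking theorem for normalized gradient descent, and they too inject polynomially small noise. Following a projection of the iterate onto $\Gamma$ is the approach of Li et al. [2022], also used in both tracking theorems. Josz [2026] and Caporali et al. [2026] study flat-minimum selection by normalized and Polyak-type steps.

**Reusing gradients.** We take OptSAM and the hard requirement from Xie et al. [2024], whose evidence against OptSAM is numerical. Ji et al. [2024] use the gradient of the previous step as a perturbation in sparse training, and Becker et al. [2024] use the momentum vector. We are not aware of an earlier description of the loop, its error or its drift.

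**Tools.** For frozen $x$, the update of $u$ is the generalized power method of Journée et al. [2010], and Lemma 4.2 is a perturbed form of its monotonicity. The role of the second eigenvalue for local, nonglobal solutions of quadratic problems on spheres is due to Martínez [1994]. Lemma 4.3 adapts the coupling argument of Jin et al. [2017]. We combine it with Lemma 4.2 through the "improve or localize" principle of Jin et al. [2018]. That weak noise shortens the delay at a slowly crossed pitchfork is classical [Berglund and Gentz, 2002]. Flattest minima of linear networks were characterized by Mulayoff and Michaeli [2020].

## 7 Conclusion and Limitations

OptSAM misses the hard requirement by the radius times the spectral gap. It nevertheless follows the sharpness-reduction path of SAM with one gradient per step, at a speed determined by the same gap.

Our results use jitter, and we do not know whether they hold without it for generic $(x_0,u_0)$. They are asymptotic and give no rates. For nonquadratic losses with $h_1=h_2$, we prove an error of $o(\rho)$ and do not claim exact convergence. Finally, we assume full gradients and report no experiments. The poor mini-batch accuracy observed by Xie et al. [2024], where the reused gradient belongs to a different batch, is outside this analysis.

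## References

- S. Adly, B. K. Le. Stationarity floors and vanishing perturbations in sharpness-aware minimization. arXiv:2608.06692, 2026.
- S. Arora, Z. Li, A. Panigrahi. Understanding gradient descent on the edge of stability in deep learning. ICML, 2022.
- P. L. Bartlett, P. M. Long, O. Bousquet. The dynamics of sharpness-aware minimization: bouncing across ravines and drifting towards wide minima. JMLR, 2023.
- M. Becker, F. Altrock, B. Risse. Momentum-SAM: sharpness aware minimization without computational overhead. arXiv:2401.12033, 2024.
- N. Berglund, B. Gentz. Pathwise description of dynamic pitchfork bifurcations with additive noise. Probab. Theory Related Fields, 2002.
- F. Caporali, J. M. Altschuler, B. Hanin. A new algorithmic approach for finding flat minima: critically damped Polyak stepsizes. arXiv:2611.26475, 2026.
- P. Foret, A. Kleiner, H. Mobahi, B. Neyshabur. Sharpness-aware minimization for efficiently improving generalization. ICLR, 2021.
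- J. Ji et al. A single-step, sharpness-aware minimization is all you need to achieve efficient and accurate sparse training. NeurIPS, 2024.
- C. Jin, R. Ge, P. Netrapalli, S. M. Kakade, M. I. Jordan. How to escape saddle points efficiently. ICML, 2017.
- C. Jin, P. Netrapalli, M. I. Jordan. Accelerated gradient descent escapes saddle points faster than gradient descent. COLT, 2018.
- C. Josz. Implicit regularization of normalized gradient descent. arXiv:2602.08177, 2026.
- M. Journée, Y. Nesterov, P. Richtárik, R. Sepulchre. Generalized power method for sparse principal component analysis. JMLR, 2010.
- Z. Li, T. Wang, S. Arora. What happens after SGD reaches zero loss? A mathematical framework. ICLR, 2022.
- J. M. Martínez. Local minimizers of quadratic functions on Euclidean balls and spheres. SIAM J. Optim., 1994.
- R. Mulayoff, T. Michaeli. Unique properties of flat minima in deep networks. ICML, 2020.
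- D. Si, C. Yun. Practical sharpness-aware minimization cannot converge all the way to optima. NeurIPS, 2023.
- K. Wen, T. Ma, Z. Li. How does sharpness-aware minimization minimize sharpness? ICLR, 2023. arXiv:2211.05729.
- W. Xie, T. Pethick, V. Cevher. SAMPa: sharpness-aware minimization parallelized. NeurIPS, 2024. arXiv:2410.10683.

## A Proofs for Section 4

### A.1 Local expansions and proof of Lemma 4.2

**Lemma A.1.** *At a local step,*
$$\mu_tu_{t+1}=H_tz_t+O(\epsilon),\tag{4}$$
$$X_{t+1}=X_t-\tfrac12\eta_t\rho^2D_{X_t}[z_tz_t^\top]+O(\eta_t\rho^2\epsilon),\tag{5}$$
$$\xi_{t+1}=\xi_t-\eta_tH_tz_t+O(\eta_t\epsilon),\tag{6}$$
$$P_{X_t}u_{t+1}=O(\rho).\tag{7}$$
*Almost surely, every step with $X_t\in\mathcal K$ and $\|\xi_t\|\le R$ has $g_t\ne0$.*

*Proof.* Taylor expansion at $X_t$ gives
$$g_t=\rho H_t(z_t+\sigma_t\zeta_t)+\tfrac12\rho^2\nabla^3f(X_t)[z_t,z_t]+O(\rho^2\epsilon),$$
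which implies (4). Write $P=P_{X_t}$. Since $PH_t=0$, we have $Pg_t=\frac12\rho^2D_{X_t}[z_tz_t^\top]+O(\rho^2\epsilon)$. The map $\pi$ is constant on normal fibers, so $d\pi(x_t)=d\pi(x_t)P=(P+O(\rho))P$. Expanding $\pi(x_t-\eta_tg_t)$, with remainder $O(\eta_t^2\rho^2)$, gives (5). Equation (6) follows from (4) and (5).

For (7), let $y=\pi(\widetilde x_t)$ and $\nu=\widetilde x_t-y$. Both $\nu$ and $y-X_t$ are $O(\rho)$. We have $g_t=H(y)\nu+O(\|\nu\|^2)$, where $H(y)\nu$ is normal at $y$ and has norm at least $h_m(y)\|\nu\|$. This proves (7). It also shows that $g_t=0$ only if $\widetilde x_t\in\Gamma$, which has probability zero. ∎

*Proof of Lemma 4.2.* Put $\Delta=u_{t+1}-u_t$. Up to errors $O(\rho\epsilon)$, the points $\widetilde x_t$ and $\widetilde x_{t+1}$ are $X_t+\rho z_t$ and $X_t+\rho(z_t+\Delta)$. Hence
$$\mathcal E_{t+1}-\mathcal E_t=\langle H_tz_t,\Delta\rangle+\tfrac12\Delta^\top H_t\Delta+O(\epsilon).$$
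By (4), the first term is $\mu_t(1-\langle u_{t+1},u_t\rangle)+O(\epsilon)\ge-C\epsilon$. By (5) and (7) at steps $t-1$ and $t$, we have $P_{X_t}\Delta=O(\rho)$. So the second term is at least $\frac12\underline h\|\Delta\|^2-C\epsilon$. ∎

### A.2 Proof of Lemma 4.3

We choose $r\le1$ small in terms of $\theta$, and then $\epsilon_0\le r$ small in terms of $r$ and $\theta$.

Condition on all $\zeta_k$ with $k\ne t$. This fixes $x_t$, $u_t$ and $\Lambda=\Lambda(H_t,u_t)$. We may assume $\Lambda\ge\theta$, since otherwise the event is empty. Let $\Pi=I-u_tu_t^\top$ and $A=\Pi H_t\Pi$, and let $e\perp u_t$ be a unit eigenvector of $A$ with eigenvalue $\Lambda$.

**Two coupled runs.** Suppose that the event occurs for both values $\zeta_t$ and $\zeta_t-we$, where $w\in\mathbb R$. Mark the second run with primes, and set
$$v_t=\sigma_twe,\qquad v_k=u_k-u_k'\quad(k>t),\qquad b_k=(x_k-x_k')/\rho.$$
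Then $\widetilde x_k-\widetilde x_k'=\rho(v_k+b_k)$.

For $t\le k<t+N$, the query point of each run is within $O(\rho(r+N\epsilon))=O(\rho r)$ of its position at step $t$. Thus $\bar\mu_k:=(\mu_k+\mu_k')/2$ lies in $(0,\Lambda-\theta/2]$ when $r$ is small. All these query points are within $O(\rho)$ of $X_t$, and $\rho\le r$, so
$$(H_t+O(r))(v_k+b_k)=\frac{g_k-g_k'}{\rho}=\bar\mu_kv_{k+1}+\frac{\mu_k-\mu_k'}2\,(u_{k+1}+u_{k+1}').$$
Let $\Pi_k=\Pi+O(r)$ be the projector onto $(u_{k+1}+u_{k+1}')^\perp$. It annihilates the last term, and it fixes $v_{k+1}$ because both directions are unit vectors. Apply $\Pi_k$, and use $v_t=\Pi v_t$ or $v_k=\Pi_{k-1}v_k$. Together with the update of $x_k$, this gives
$$\|\bar\mu_kv_{k+1}-Av_k\|\le C(r\|v_k\|+\|b_k\|),\qquad\|b_{k+1}-b_k\|\le C\epsilon(\|v_k\|+\|b_k\|).\tag{8}$$

**An expanding cone.** Put $\gamma=\theta/(2d)$ and $\kappa=\gamma/(2\overline h)$. At most $d-1$ eigenvalues of $A$ are below $\Lambda$. Hence some interval $(a,a+\gamma)\subset(\Lambda-\theta/2,\Lambda)$ contains none of them. Split $v=v^++v^-$ according to the eigenvalues above and below this interval. We claim that
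$$\|v_k^-\|\le\|v_k^+\|,\qquad\|b_k\|\le r\|v_k^+\|.\tag{9}$$
This holds at $k=t$. If it holds at $k$, the first error in (8) is at most $3Cr\|v_k^+\|\le\frac\gamma2\|v_k^+\|$. Therefore
$$\bar\mu_k\|v_{k+1}^+\|\ge(a+\gamma/2)\|v_k^+\|\ge\bar\mu_k\|v_{k+1}^-\|.$$
Since $\bar\mu_k\le a\le\overline h$, we get $\|v_{k+1}^+\|\ge(1+\kappa)\|v_k^+\|$. If $3C\epsilon_0\le r\kappa$, then also $\|b_{k+1}\|\le(r+3C\epsilon)\|v_k^+\|\le r\|v_{k+1}^+\|$. This proves (9) by induction.

It follows that $\sigma_t|w|(1+\kappa)^N\le\|v_{t+N}\|\le2$. So the values of $\zeta_t$ for which the event occurs meet each line parallel to $e$ in a set of diameter at most $2\sigma_t^{-1}(1+\kappa)^{-N}$. Fubini's theorem completes the proof. ∎

### A.3 Proof of Lemma 4.4

Pass to a subsequence with $X_{t_n}\to\bar X$. Write $H=H(\bar X)$, with orthonormal eigenvectors $e_j$. In this proof, the subscripts $1$ and $j$ denote coordinates in that basis. By (5), $H_t\to H$ uniformly on each window. By (6), the Arzelà–Ascoli theorem and weak compactness, we may assume that $\xi^n\to\xi$ locally uniformly and $u^n\rightharpoonup\bar u$ weakly-$*$, where
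$$\dot\xi=-H(\xi+\bar u)\ \text{ a.e.},\qquad\|\xi\|\le R,\qquad\xi\in\operatorname{range}H.\tag{10}$$

Define
$$\mathcal C(\xi)=\{u\in\operatorname{range}H:\ \|u\|=1,\ H(\xi+u)=\mu u\text{ for some }\mu\ge\Lambda(H,u)\}.$$
As a function of $\tau$, the defect $\max\{\|u_{t+1}-u_t\|,\ \Lambda(H_t,u_t)-\mu_t\}$ tends to zero locally in measure. Along a further subsequence, which we now fix, it tends to zero a.e. Let $L(\tau)$ be the set of limit points of $u^n(\tau)$. For a.e. $\tau$,
$$\emptyset\ne L(\tau)\subset\mathcal C(\xi(\tau)),\qquad\bar u(\tau)\in\operatorname{conv}L(\tau).\tag{11}$$
The first statement follows from (4) and (7). The second follows from Fatou's lemma, which gives $\langle y,\bar u\rangle\le\limsup_n\langle y,u^n\rangle$ a.e. for every rational vector $y$. Call $\tau$ *typical* if (10) and (11) hold there.

**Step 1: confinement.** Every $u\in\mathcal C(\xi)$ satisfies
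$$h_j\xi_j=(\mu-h_j)u_j\quad(1\le j\le m),\qquad\mu\ge h_2.\tag{12}$$
For $2\le j\le m$ this gives $\xi_ju_j\ge0$. By (10) and (11), $\frac{d}{d\tau}\xi_j^2\le-2h_j\xi_j^2$ a.e. A nonzero value would grow without bound in backward time, so $\xi_j\equiv0$.

If $\mu<h_1$, then (12) gives $|\xi_1|\le\delta$. Thus $\xi_1u_1\ge0$ wherever $|\xi_1|>\delta$, and the same backward argument shows that $|\xi_1|\le\delta$ everywhere. If $\delta=0$, then $\xi\equiv0$, and $\mathcal C(0)$ consists of top eigenvectors. This proves (a). From now on let $\delta>0$.

**Step 2: two branches.** Suppose that $u\in\mathcal C(\xi_1e_1)$ has $u_j\ne0$ for some $2\le j\le m$. Then $\mu=h_j$ by (12). But $u_je_1-u_1e_j$ is orthogonal to $u$ and has Rayleigh quotient greater than $h_j$, which contradicts $\mu\ge\Lambda(H,u)$. Hence $u=\varsigma e_1$ with $\varsigma=\pm1$.

**Step 3: persistence.** Suppose that $\varsigma e_1\in L(\tau_0)$ and that $\varsigma\xi_1>-\delta$ on $[\tau_0,\tau_1]$. We claim that $\bar u=\varsigma e_1$ a.e. on this interval.

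Take $\varsigma=1$ by symmetry, and choose $\theta>0$ with $h_1(1+\xi_1)\ge h_2+3\theta$ on the interval. Work along a subsequence with $u^n(\tau_0)\to e_1$, and let $w_t$ be the norm of the part of $u_t$ orthogonal to $e_1$. If $\langle u_t,e_1\rangle>0$ and $w_t\le\theta/h_1$, then $\langle u_t,e_1\rangle\ge1-\theta/h_1$. For large $n$, (4) then gives
$$\mu_t\langle u_{t+1},e_1\rangle\ge h_2+\theta,\qquad\mu_tw_{t+1}\le h_2w_t+o(1).$$
So $\langle u_{t+1},e_1\rangle>0$ and $w_{t+1}\le\frac{h_2}{h_2+\theta}w_t+o(1)$, uniformly in $t$. By induction, $u^n\to e_1$ uniformly on $[\tau_0,\tau_1]$ along this subsequence. Its weak limit is still $\bar u$, which proves the claim.

Say that a *$\varsigma$-sweep starts* at $\tau_0$ if $\varsigma e_1\in L(\tau_0)$ and $\varsigma\xi_1(\tau_0)>-\delta$. By the claim and (10), $1+\varsigma\xi_1$ then decays exponentially at rate $h_1$ until it reaches $1-\delta$. At a typical time where no sweep starts, Steps 1 and 2 force
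$$L(\tau)=\{\varsigma e_1\}\quad\text{and}\quad\varsigma\xi_1(\tau)=-\delta\quad\text{for one sign }\varsigma.\tag{13}$$

**Step 4: the case $\delta<1$.** Under (13), equations (10) and (11) give $\dot\xi_1=-\varsigma h_2\ne0$. A Lipschitz function has zero derivative a.e. on each level set. So (13) holds only on a null set, and a sweep starts at almost every time.

Suppose that a $\varsigma$-sweep ends at $\tau_1$. There $\varsigma\xi_1$ takes its least possible value $-\delta$, so its derivative cannot be negative a.e. on a right neighborhood of $\tau_1$. Hence $(-\varsigma)$-sweeps start arbitrarily soon after $\tau_1$. By continuity, $1-\varsigma\xi_1$ decays from $1+\delta$ to $1-\delta$, beginning at $\tau_1$. This takes time $h_1^{-1}\log\frac{1+\delta}{1-\delta}=2\operatorname{artanh}(\delta)/h_1$.

Sweeps start at arbitrarily negative times, so these alternating full sweeps cover $\mathbb R$. In the interior of a $\varsigma$-sweep we have $|\xi_1|<\delta$, and Step 3 excludes $-\varsigma e_1$ from $L(\tau)$. Thus $u^n(\tau)\to\varsigma e_1$ at the typical times there. This proves (b).

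**Step 5: the case $\delta=1$.** Sweeps never end, so they all have the same sign $\varsigma$. Let $\tau_*$ be the infimum of their starting times, with $\tau_*=\infty$ if there are none. At typical $\tau<\tau_*$, (13) gives $z^n(\tau)\to0$. At typical $\tau>\tau_*$ we have $|\xi_1|<1$, so $u^n(\tau)\to\varsigma e_1$ as in Step 4. There $\|z\|=1+\varsigma\xi_1$ is at most $2$ and decays at rate $h_1$. This proves (c). ∎

### A.4 Regularity and block averages

**Lemma A.2.** *Fix $K,\theta>0$, and suppose that $N\ge1$ and $N^2\epsilon\to0$. Consider windows $|t-t_n|\le K/\eta$ in which no event $B_t(\theta,N)$ occurs. If all steps within distance $N$ of the window are local, then the window contains $o(1/\eta)$ $\theta$-bad steps.*

*Proof.* After a $\theta$-bad step $t$, the direction moves by more than $r$ within $N$ steps. By Cauchy–Schwarz, $\sum_{k=t}^{t+N-1}\|u_{k+1}-u_k\|^2\ge r^2/N$. Each index $k$ belongs to at most $N$ such sums. Telescoping Lemma 4.2, with $\mathcal E_t=O(1)$, bounds the number of bad steps by
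$$Cr^{-2}N^2\big(1+(K/\eta+N)\epsilon\big).$$
This is $o(1/\eta)$ because $\eta\le\epsilon$. ∎

For $K\ge1$, the *block* at $t$ consists of the steps $k=t,\dots,t+\lceil K/\eta_t\rceil-1$. Take averages and maxima over this block, evaluate $H$, $h_i$ and $c$ at $X_t$, and put $G=h_1I-H\succeq0$. Define
$$\begin{aligned}\operatorname{Err}(t,K)={}&\big|\operatorname{avg}\|z_k\|^2-c\big|+\big|\operatorname{avg}\|\xi_k\|^2-(1-c)\big|\\&+\operatorname{avg}\big(z_k^\top Gz_k+\xi_k^\top G\xi_k\big)+\big|\max\|H\xi_k\|-(h_1-h_2)\big|.\end{aligned}$$

**Lemma A.3.** *Along every regular sequence, $\limsup_n\operatorname{Err}(t_n,K)\le C/K$.*

*Proof.* Pass to a subsequence that attains the upper limit, and apply Lemma 4.4 with dominated convergence. The term involving $G$ vanishes in all three cases. In case (a), so do the other terms.

In case (b), let $\|z\|=1+\varsigma\xi_1$ be the limit of $\|z^n\|$. Over one full sweep,
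$$\int\|z\|\,d\tau=\frac{(1+\delta)-(1-\delta)}{h_1}=\frac{2\delta}{h_1},\qquad\int\|z\|^2\,d\tau=\frac{(1+\delta)^2-(1-\delta)^2}{2h_1}=\frac{2\delta}{h_1}.$$
Dividing by the length $2\operatorname{artanh}(\delta)/h_1$ shows that both means equal $c$. Therefore $\|\xi\|^2=(\|z\|-1)^2$ has mean $1-c$. The maximum of $\|H\xi\|$ over a sweep is $h_1\delta=h_1-h_2$. Here $m\ge2$ and $h_2\ge\underline h$, so sweep lengths are bounded uniformly on $\mathcal K$. The incomplete sweeps in $[0,K]$ thus contribute $O(1/K)$.

In case (c), $\|z\|\le2$ has mean at most $2/(h_1K)$ on $[0,K]$, and $1-\|z\|\le\|\xi\|\le1$. Since $c=h_2=0$, the bound follows. ∎

### A.5 Proof of Theorem 4.5

Take $\Gamma=\ker H$. The component of $x_t$ in $\ker H$ is constant and does not affect the gradients, so we may assume that $X_t=0$ and $\mathcal K=\{0\}$. From
$$\|\xi_{t+1}\|\le(1-\eta_th_m)\|\xi_t\|+2\eta_th_1$$
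we see that, almost surely, all steps are local with $R=\max\{\|\xi_0\|,2h_1/h_m\}$.

Multiplying $x_0$ and $\rho$ by the same positive number leaves $\xi_t$, $u_t$, $\mu_t$ and $\mathcal E_t$ unchanged. We may therefore apply each lemma to a rescaled copy of the run, and use $\epsilon=2(\eta_t+\sigma_t)$ from step $t$ onward.

Let $N_t=\lceil\log^2t\rceil$ for $t\ge2$. For every $\kappa>0$, the series $\sum_t\sigma_t^{-1}(1+\kappa)^{-N_t}$ converges. By Lemma 4.3 and the Borel–Cantelli lemma, almost surely, for each $\theta\in\{1,\frac12,\frac13,\dots\}$ only finitely many events $B_t(\theta,N_t)$ occur. Fix such an outcome.

Let $t_n\to\infty$. Since $p<1$, we have $K/\eta_{t_n}=o(t_n)$, so $\eta_t/\eta_{t_n}\to1$ on each window. Apply Lemma A.2 with $N$ equal to the largest $N_t$ in the window, noting that $B_t(\theta,N)\subset B_t(\theta,N_t)$. It shows that the sequence is regular. As $(t_n)$ was arbitrary, Lemma A.3 gives
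$$\limsup_{t\to\infty}\operatorname{Err}(t,K)\le C/K.$$

Now cut the run into consecutive blocks. Within a block, $\eta_t$ is constant up to a factor $1+o(1)$, and its sum is $K+o(1)$. Also
$$\nabla f(x_t)=\rho H\xi_t,\qquad0\le h_1^2\|\xi_t\|^2-\|H\xi_t\|^2\le2h_1\xi_t^\top G\xi_t.$$
Both formulas therefore hold up to an error $O(\rho/K)$ and $O(\rho^2/K)$, respectively. Letting $K\to\infty$ completes the proof. ∎

### A.6 Proof of Theorem 4.6

**Uniqueness of the flow.** Let $x,x'$ lie in a compact subset of $\Gamma$, and let $v=D_x[W]\in\partial h_1(x)$. The normal part of $x'-x$ at $x$ is $O(\|x'-x\|^2)$, so
$$h_1(x')\ge\operatorname{tr}(H(x')W)\ge h_1(x)+\langle v,x'-x\rangle-C\|x'-x\|^2.\tag{14}$$
Adding the same inequality with the roles reversed gives $\langle v-v',x-x'\rangle\ge-2C\|x-x'\|^2$ for $v'\in\partial h_1(x')$. By Grönwall's inequality, $\dot Z\in-\frac12\partial h_1(Z)$ has at most one forward solution from each point.

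If $m\ge2$, then $c$ is continuous and positive. Every solution of (2) then has the form $Z(\phi(s))$, where $\phi$ is determined by $s=\int_0^{\phi(s)}c(Z(y))^{-1}dy$. If $m=1$, then $c\equiv0$ and solutions are constant. So solutions of (2) are unique.

**Reaching the manifold.** Choose compact sets $\mathcal K_0,\mathcal K\subset\Gamma$ with $X([0,S])\subset\operatorname{int}\mathcal K_0$ and $\mathcal K_0\subset\operatorname{int}\mathcal K$, where interiors are relative to $\Gamma$. Put $\omega_t=\|x_t-X_t\|$. While $X_t\in\mathcal K$ and $\omega_t$ is below a small constant, the Taylor expansions used in Lemma A.1 give
$$\omega_{t+1}\le(1-\eta\underline h/2)\,\omega_t+C_0\eta\rho,\qquad\|X_{t+1}-X_t\|\le C_0\eta(\omega_t+\rho)^2.\tag{15}$$
Here $C_0$ depends only on $f$ and $\mathcal K$. Set $R=1+2C_0/\underline h$ and $T_0=\lceil1/(\eta\rho)\rceil$.

Let $\alpha>0$ be small. Gradient flow comes within $\alpha/2$ of $X(0)$ in finite time. OptSAM is its Euler scheme with an $O(\rho)$ error in the vector field, so it comes within $\alpha$ of $X(0)$ in $O_\alpha(1/\eta)$ steps. By (15), we have $\omega_t\le R\rho$ after $O(\eta^{-1}\log(1/\rho))$ further steps, and $X_t$ moves by only $O(\alpha^2+\rho)$ until step $T_0$. Since $\alpha$ was arbitrary, $X_{T_0}\to X(0)$.

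The bound $\omega_t\le R\rho$ persists while $X_t\in\mathcal K$. Let $T_1$ be the smaller of $\lceil S/(\eta\rho^2)\rceil$ and the first $t\ge T_0$ with $X_t\notin\mathcal K_0$. By (5), $X_t$ moves by $O(\rho)$ in $T_0$ local steps. Hence, for small parameters, all steps in $[T_0/2,\,T_1+T_0]$ are almost surely local.

**Regularity.** Put $\epsilon=\eta+\rho+\sigma$, $\ell=\log(1/(\eta\rho\sigma))$ and $N=\lceil\ell^{1/2}\epsilon^{-1/4}\rceil$. By (3), $N^2\epsilon\to0$ and $N/\ell\to\infty$. For fixed $\theta$, Lemma 4.3 bounds the probability that some $B_t(\theta,N)$ with $t\le2S/(\eta\rho^2)$ occurs by
$$C(1+S)\,e^{2\ell}(1+\kappa)^{-N}\to0.$$

Drive all runs by the same noise sequence. To prove convergence in probability, it suffices to find in every parameter sequence a subsequence that converges almost surely. By a diagonal argument and the Borel–Cantelli lemma, we can choose one such that, almost surely, for each $\theta\in\{1,\frac12,\dots\}$ none of these events occurs in all sufficiently late runs. Fix such an outcome.

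Since $K/\eta+N=o(T_0)$, Lemma A.2 shows that every choice of marked steps in $[T_0,T_1]$ is regular. Lemma A.3 then gives
$$\limsup\ \max_{T_0\le t\le T_1}\operatorname{Err}(t,K)\le C/K\qquad\text{for every }K\ge1.\tag{16}$$

**The slow limit.** Use the time $s=\eta\rho^2t$, in which $T_0$ tends to $0$. By (5), every subsequence has a further one along which $\eta\rho^2T_1\to S'\le S$, the path $X_t$ converges uniformly to a Lipschitz curve $Y(s)$, and $z_tz_t^\top$ converges weakly-$*$ to some $M(s)\succeq0$. Moreover,
$$Y(0)=X(0),\qquad\dot Y=-\tfrac12D_Y[M].$$
Cut any subinterval of $[0,S']$ into blocks, each of which has length $O(K\rho^2)\to0$ in the time $s$. Apply (16), and then let $K\to\infty$. Since the subinterval was arbitrary,
$$\operatorname{tr}M=c(Y),\qquad\operatorname{tr}\big((h_1(Y)I-H(Y))M\big)=0\qquad\text{a.e.}$$
These identities say that $Y$ solves (2), so $Y=X$ on $[0,S']$. As $X(S')\in\operatorname{int}\mathcal K_0$, sufficiently late runs were not stopped by an exit, and $S'=S$. This proves (i).

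For the remaining statements, note that
$$\nabla f(x_t)=\rho H_t\xi_t+O(\rho^2),\quad f(x_t)=\tfrac12\rho^2\xi_t^\top H_t\xi_t+O(\rho^3),\quad f(\widetilde x_t)=\tfrac12\rho^2z_t^\top H_tz_t+O(\rho^2\epsilon).$$
Cut $I$ into blocks, apply (16) and (i), and let $K\to\infty$. The last term of $\operatorname{Err}$ gives (ii), and the other terms give (iii). ∎

**Existence of the flow.** The construction of $Y$ did not use a known solution. It applies with $x_0\in\Gamma$ and any compact neighborhood $\mathcal K_0$ of $x_0$ in $\Gamma$, and it yields a solution of (2) up to time $S$ or up to the boundary of $\mathcal K_0$. Hence the solution exists until it leaves every compact subset of $\Gamma$.

## B Proof of Corollary 5.1

On $\Gamma$ the Hessian is $J^*J$, where $J(\dot U,\dot V)=\dot UV+U\dot V$. Since $JJ^*(E)=EV^\top V+UU^\top E$, its nonzero eigenvalues are the $k^2$ sums of a squared singular value of $U$ and a squared singular value of $V$. Assumption 4.1 therefore holds with $m=k^2$, and
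$$h_1=\|U\|^2+\|V\|^2\ge2\|A\|.$$
For $k=1$ we have $c\equiv0$, which proves the first claim.

Let $k\ge2$, and write $\dot X=-\frac c2v$ with $v\in\partial h_1(X)$. Apply (14) with $x=X(s)$ and $x'=X(s\pm\tau)$, and let $\tau\downarrow0$. This gives
$$\frac{d}{ds}h_1(X)=-\frac c2\|v\|^2\quad\text{a.e.}$$
The sublevel sets of $h_1$ in $\Gamma$ are compact. So the solution is global, $c$ is bounded away from zero along it, and $\int_0^\infty\|v\|^2ds<\infty$. Since $\partial h_1$ has a closed graph, some limit point $\bar x=(\bar U,\bar V)$ satisfies $0\in\partial h_1(\bar x)$. By (14), $h_1$ cannot decrease to first order along a smooth curve in $\Gamma$ that starts at $\bar x$.

In terms of $Q=UU^\top$, we have $h_1=\lambda_{\max}(Q)+\lambda_{\max}(A^\top Q^{-1}A)$. This function is convex on positive definite matrices, and it equals $2\|A\|$ at $Q=\|A\|I$. Write $\bar U=\bar Q^{1/2}O$ with $O$ orthogonal. Move $Q$ along the segment from $\bar Q$ to $\|A\|I$, with $U=Q^{1/2}O$ and $V=U^{-1}A$. If $h_1(\bar x)>2\|A\|$, convexity makes $h_1$ decrease to first order along this curve, a contradiction. Hence $h_1(\bar x)=2\|A\|$, and monotonicity gives $h_1(X(s))\to2\|A\|$.

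Finally, let $A=I$. The equality $\|U\|^2+\|U^{-1}\|^2=2$ forces $U$ to be orthogonal. Thus $h_1=h_2=2$ at every limit point of $X$, and the gap tends to zero. ∎
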